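\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pt}[1]{\par\smallskip\noindent{\rm({\bf #1})}}

\title{A Sharp Threshold for Adjusting and Combining Queries\\ Under Random Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency holds a sample from a $k$-variate normal distribution with known covariance. It releases linear transformations of the sample mean by the Gaussian mechanism, under Random Differential Privacy, RDP$(\varepsilon,\delta,\gamma)$. The required noise is determined by the upper $\gamma$-quantile of a nonnegative Gaussian quadratic form. Shoham and Rinott showed that whitening the query minimizes this quantile for a given trace, provided that $\gamma$ is exponentially small in $k$. We prove that for every $k\ge2$ the quantile is a convex function of the matrix of the form if and only if $\gamma\le e^{-2}\approx0.135$. Their comparison therefore holds in all dimensions for $\gamma\le e^{-2}$, and no larger constant works in all dimensions. In the same range, queries of this kind that are fixed in advance can be combined with no increase in $\gamma$. The proof also gives the exact convexity threshold for quantiles of weighted sums of iid gamma variables of any shape at least $1/8$.
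\end{abstract}

\section{Introduction}

Let $S$ be a dataset whose $n$ rows are independent $N(\mu^*,\Sigma)$ vectors in $\R^k$, where $k\ge2$ and $\Sigma$ is known and positive definite. Let $f(S)$ be the average of the rows, and set $\Sigma_n=\Sigma/n$. An analyst interested in $\mu^*$ chooses a matrix $A$ with $k$ columns, and the agency holding $S$ returns
\[
{\cal M}_A(S)=Af(S)+U,\qquad U\sim N(0,\sigma^2I).
\]
Let $S'$ be obtained from $S$ by replacing one row with an independent copy. A mechanism $\cal M$ satisfies Random Differential Privacy \cite{HRW}, written RDP$(\varepsilon,\delta,\gamma)$, if with probability at least $1-\gamma$ the pair $(S,S')$ is such that
\begin{equation}\label{eq:DP}
P({\cal M}(S)\in E\mid S)\le e^\varepsilon P({\cal M}(S')\in E\mid S')+\delta\quad\text{for all measurable }E.
\end{equation}
Here $\varepsilon>0$ and $\delta,\gamma\in(0,1)$.

Shoham and Rinott \cite{SR} proposed the whitened query, $A=\Sigma_n^{-1/2}$. To compare it with the original query they use the following inequality, in which the $X_i$ are iid $\chi^2_1$ and the weights $\lambda_i\ge0$ have average one:
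\begin{equation}\label{eq:fact}
P\Big(\sum_{i=1}^k\lambda_iX_i\le x\Big)\le P(\chi^2_k\le x).
\end{equation}
The result they quote gives \eqref{eq:fact} for $x>2k$, so their comparison covers $\gamma\le P(\chi^2_k>2k)$, which is exponentially small in $k$. They report numerical evidence that $2k$ is far from the best bound.

We determine how far the range of $\gamma$ can be extended uniformly in $k$. The answer is $\gamma\le e^{-2}$, and it follows from a much stronger property. For $Z\sim N(0,I)$, the upper $\gamma$-quantile of $Z^T\Xi Z$ is a \emph{convex} function of the nonnegative definite matrix $\Xi$ exactly when $\gamma\le e^{-2}$. Under worst-case privacy the squared sensitivity is a maximum of linear functions of $A^TA$, so it is automatically convex. Under RDP the maximum is replaced by a quantile, and quantiles are in general not subadditive.

\medskip\noindent\textbf{Some related work}: Comparisons such as \eqref{eq:fact} are usually stated as Schur convexity of the tail probability in the weights; see \cite{MOA} for majorization. Bock, Diaconis, Huffer and Perlman \cite{BDHP} prove this property for $x\ge(k+2)\max_i\lambda_i$, with a sharper result for $k=2$. Bakirov \cite{Bak} and Roosta-Khorasani and Sz\'ekely \cite{RS} prove it for $x>2\sum_i\lambda_i$. Diaconis and Perlman \cite{DP} study the number and location of the crossings of such distribution functions, including their asymptotics; see also Yu \cite{Yu}. Extremal weights are investigated in \cite{SB,Hal}. Convexity of probability constraints at sufficiently high probability levels is studied in optimization under the name of eventual convexity \cite{vAM}.

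The two conditions on $x$ just quoted hold at the upper $\gamma$-quantile for all weights only if $\gamma$ is exponentially small in $k$. Our condition is on $\gamma$ itself. It does not depend on $k$, it is necessary as well as sufficient, and it gives convexity in addition to Schur convexity. We know of no earlier dimension-free threshold for convexity.

Two tools are borrowed. Differentiating in the weights by adding exponential variables, and then locating the mode of the resulting density, is the method of \cite{Bak,SB,RS}. Counting zeros by factoring a distribution into exponentials and one exponential mixture comes from work on bell-shaped densities \cite{Simon,Kw}. We add an explicit diagonalization of the Hessian of the quantile, and two extremal arguments that identify the worst weights.

\section{The sensitivity of adjusted queries}

Associate with $A$ the nonnegative definite matrix $\Xi=\Sigma_n^{1/2}A^TA\Sigma_n^{1/2}$. Whitening corresponds to $\Xi=I$ and the original query to $\Xi=\Sigma_n$. Let $q_\gamma(\Xi)$ be the upper $\gamma$-quantile of $Z^T\Xi Z$, with $q_\gamma(0)=0$. Since $f(S)-f(S')\sim N(0,2\Sigma_n/n)$, the smallest bound on $\|Af(S)-Af(S')\|$ that holds with probability at least $1-\gamma$ is
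\[
D(A)=\sqrt{2q_\gamma(\Xi)/n}.
\]
We call $D(A)$ the sensitivity of the query.

By \cite{BW}, a pair with $\|Af(S)-Af(S')\|=s\sigma>0$ satisfies \eqref{eq:DP} if and only if
\[
\Phi(s/2-\varepsilon/s)-e^\varepsilon\Phi(-s/2-\varepsilon/s)\le\delta,
\]
and the left-hand side increases in $s$. Let $s(\varepsilon,\delta)$ be the value giving equality. Then
\begin{equation}\label{eq:RDP}
{\cal M}_A\text{ is RDP}(\varepsilon,\delta,\gamma)\quad\Longleftrightarrow\quad D(A)/\sigma\le s(\varepsilon,\delta).
\end{equation}

\begin{theorem}\label{th:main}
Let $k\ge2$.
\pt1 The function $q_\gamma$ is convex on the nonnegative definite $k\times k$ matrices if and only if $\gamma\le e^{-2}$.
\pt2 Let $A$ be formed by stacking $A_1,\dots,A_m$. If $\gamma\le e^{-2}$, then
\[
D(A)^2\le D(A_1)^2+\dots+D(A_m)^2 .
\]
For every $\gamma>e^{-2}$ this fails for some pair $A_1,A_2$.
\pt3 If $\gamma\le e^{-2}$ and $\tr\Xi=k$, then $D(A)\ge D(\Sigma_n^{-1/2})$. For $k=2$ and every $\gamma>e^{-2}$ this fails for some $A$.
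\end{theorem}

The proof is at the end of Section \ref{sec:gamma}.

Part (2) is a composition rule. Suppose that $\gamma\le e^{-2}$, that $A_1,\dots,A_m$ are fixed in advance, and that they are answered with independent noises of variances $\sigma_j^2$. Apply Part (2) to the matrices $A_j/\sigma_j$. By \eqref{eq:RDP}, the joint release is RDP$(\varepsilon,\delta,\gamma)$ whenever
\[
\sum_{j=1}^m D(A_j)^2/\sigma_j^2\le s(\varepsilon,\delta)^2 .
\]
This is the familiar rule for Gaussian mechanisms under worst-case privacy \cite{DRS}, and it holds with the same $\gamma$. The general composition argument for RDP \cite{HRW} is a union bound and gives $m\gamma$. We make no claim for adaptively chosen queries.

Part (3) says that \eqref{eq:fact} holds for all $x$ beyond the upper $e^{-2}$-quantile of $\chi^2_k$. Thus $2k$ can be replaced by a number that is less than $k+1.56\sqrt k$ for large $k$. The order $\sqrt k$ cannot be reduced. For $\lambda=(k,0,\dots,0)$ and $x=k+c\sqrt k$, the two sides of \eqref{eq:fact} tend to $P(\chi_1^2\le1)$ and $\Phi(c/\sqrt2)$, so the inequality fails for large $k$ when $c\le0.67$.

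\section{Quantiles of weighted gamma sums}\label{sec:gamma}

Write $\Gamma_\beta$ for a gamma variable of shape $\beta$ and scale one. Fix $\kappa>0$, and let $G_1,\dots,G_k$ be independent copies of $\Gamma_\kappa$. For nonzero $\lambda\in\R^k_{\ge0}$ let $Q=\sum_i\lambda_iG_i$. Denote its density by $p$, its tail probability by $\bar F$, and its upper $\gamma$-quantile by $x_\gamma(\lambda)$. Set $x_\gamma(0)=0$ and
\[
\gamma_\kappa=P(\Gamma_{2\kappa}>2\kappa+1).
\]
For example, $\gamma_{1/2}=e^{-2}$ and $\gamma_1=4e^{-3}$.

\begin{theorem}\label{th:gamma}
Let $k\ge2$.
\pt1 For every $\kappa>0$, the function $x_\gamma$ is Schur convex on $\R^k_{\ge0}$ if and only if $\gamma\le\gamma_\kappa$.
\pt2 For every $\kappa\ge1/8$, the function $x_\gamma$ is convex on $\R^k_{\ge0}$ if and only if $\gamma\le\gamma_\kappa$.
\end{theorem}

We do not know whether the restriction $\kappa\ge1/8$ in Part (2) is needed. The privacy results use only $\kappa=1/2$.

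The proof rests on four lemmas, all proved in the Appendix. A \emph{gamma convolution} will mean a nonzero finite linear combination of independent gamma variables, of any shapes, with nonnegative coefficients. If $h$ is its density and $c\ge0$, let $T_ch$ be the density obtained by adding an independent $c\Gamma_1$. The operators $T_c$ commute, and $T_0$ is the identity. We write $\partial$ for differentiation in the argument of a density. Zeros are always counted with multiplicity.

\begin{lemma}\label{le:zeros}
Let $h$ be the density of a gamma convolution, and let $\Pi$ be a real polynomial of degree $d$ with no root in $(-\infty,0)$.
\pt1 The function $\Pi(\partial)h$ has at most $d$ zeros in $(0,\infty)$.
\pt2 For each $x>0$, the function $c\mapsto\Pi(\partial)T_ch(x)$ has at most $d$ zeros in $[0,\infty)$.
\pt3 If $x>0$ and $h'(x)=0$, then for all $c\ge0$,
\[
(T_ch)''(x)<0\qquad\text{and}\qquad c^2(T_ch)''(x)=T_ch(x)-h(x).
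\]
\end{lemma}

Given $\lambda$ and $x>0$, define
\[
\varphi(c)=T_cp(x)/p(x),\qquad c\ge0 .
\]
We use square brackets for divided differences. Thus $\varphi[a,b]=(\varphi(a)-\varphi(b))/(a-b)$ and $\varphi[a,a]=\varphi'(a)$. By \eqref{eq:deriv} in the Appendix, at $x=x_\gamma(\lambda)$ we have
\begin{equation}\label{eq:grad}
\partial_ix_\gamma=\kappa\,\varphi(\lambda_i),\qquad\text{where }\partial_i=\partial/\partial\lambda_i .
\end{equation}

\begin{lemma}\label{le:schur}
If $\bar F(x)<\gamma_\kappa$, then $\varphi[\lambda_i,\lambda_j]>0$ for all $i\ne j$.
\end{lemma}

The same function $\varphi$ determines the Hessian. Set
\[
v_i=\kappa\lambda_i^2\varphi(\lambda_i),\qquad R(c)=\sum_{i=1}^k\frac{v_i}{\lambda_i-c}.
\]
When the weights are positive and distinct, $R$ increases from $-\infty$ to $\infty$ between consecutive weights. It therefore has exactly $k-1$ zeros $\zeta_1,\dots,\zeta_{k-1}$, one in each gap.

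\begin{lemma}\label{le:hess}
Let the weights be positive and distinct, let $x=x_\gamma(\lambda)$, and set $H_{ij}=\lambda_i\lambda_j\,\partial_i\partial_jx_\gamma$. The eigenvalues of $Diag(v)^{-1}H$ are
\[
0,\quad\frac{\varphi'(\zeta_1)}{\varphi(\zeta_1)},\quad\dots,\quad\frac{\varphi'(\zeta_{k-1})}{\varphi(\zeta_{k-1})}.
\]
\end{lemma}

\begin{lemma}\label{le:top}
Let $\kappa\ge1/8$, and let the weights be positive and distinct. If $\bar F(x)<\gamma_\kappa$, then $\varphi'(\zeta_r)>0$ for $r=1,\dots,k-1$.
\end{lemma}

\noindent\textit{Proof} of Theorem \ref{th:gamma}.
The quantile is continuous in $\lambda$ and $\gamma$, so for sufficiency we may assume $\gamma<\gamma_\kappa$. By \eqref{eq:grad} and Lemma \ref{le:schur},
\[
(\lambda_i-\lambda_j)(\partial_ix_\gamma-\partial_jx_\gamma)=\kappa(\lambda_i-\lambda_j)^2\varphi[\lambda_i,\lambda_j]\ge0,
\]
which is the Schur--Ostrowski criterion. For $\kappa\ge1/8$, Lemmas \ref{le:hess} and \ref{le:top} show that the symmetric matrix $Diag(v)^{-1/2}H\,Diag(v)^{-1/2}$ has nonnegative eigenvalues. Hence the Hessian is nonnegative definite at distinct positive weights, and by continuity at all positive weights. This proves convexity.

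For necessity let $\gamma>\gamma_\kappa$ and $\lambda=(1,1,0,\dots,0)$, so that $x=x_\gamma(\lambda)<2\kappa+1$. Here $T_1^2p$ is the density of $\Gamma_{2\kappa+2}$, whose mode is $2\kappa+1$. By \eqref{eq:divdiff} in the Appendix, $\varphi'(1)=-(T_1^2p)'(x)/p(x)<0$. By continuity, for small $t>0$,
\[
\frac{d}{dt}\,x_\gamma(1+t,1-t,0,\dots,0)=2\kappa t\,\varphi[1+t,1-t]<0 .
\]
So $x_\gamma$ is not Schur convex. Being symmetric, it is not convex either. \qed

\medskip\noindent\textit{Proof} of Theorem \ref{th:main}.
Take $\kappa=1/2$, and let $\lambda(\Xi)$ be the vector of decreasingly ordered eigenvalues of $\Xi$. Then $q_\gamma(\Xi)=2x_\gamma(\lambda(\Xi))$. By Ky Fan's inequality \cite{MOA}, $\lambda(\Xi_1+\Xi_2)$ is majorized by $\lambda(\Xi_1)+\lambda(\Xi_2)$. For $\gamma\le e^{-2}$, Theorem \ref{th:gamma} and homogeneity therefore give
\[
q_\gamma(\Xi_1+\Xi_2)\le q_\gamma(\Xi_1)+q_\gamma(\Xi_2),
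\]
which for a positively homogeneous function is equivalent to convexity. For $\gamma>e^{-2}$ this inequality fails for some diagonal matrices. This proves Part (1). It also proves Part (2), since stacking queries adds their matrices $\Xi$. Part (3) follows from Schur convexity and from the example $(1+t,1-t)$ above. \qed

\section{Statistical inference}

By rescaling $A$ we may take $\sigma=1$. By \eqref{eq:RDP}, the queries allowed under RDP$(\varepsilon,\delta,\gamma)$ then correspond to the compact set
\[
{\cal A}=\{\Xi\succeq0:\ q_\gamma(\Xi)\le B\},\qquad B=n\,s(\varepsilon,\delta)^2/2 .
\]
By Theorem \ref{th:main} and homogeneity, $\cal A$ is convex exactly when $\gamma\le e^{-2}$. The calibrated whitened query is $\Xi^*=(B/q_\gamma(I))\,I$.

\subsection{Confidence regions}

If $A$ has rank $k$, then $(A^TA)^{-1}A^T{\cal M}_A(S)\sim N(\mu^*,\Sigma_n+(A^TA)^{-1})$. At a fixed confidence level, the usual ellipsoid based on this statistic has volume proportional to $\det(I+\Xi^{-1})^{1/2}$. Theorem 3.3(4) of \cite{SR} compares the volumes for the whitened and the original query, for small $\gamma$, by way of \eqref{eq:fact}. For this particular criterion an elementary argument avoids \eqref{eq:fact}, and no restriction on $\gamma$ is needed.

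\begin{theorem}\label{th:vol}
For every $\gamma\in(0,1)$, the matrix $\Xi^*$ minimizes the volume over all nonsingular $\Xi\in\cal A$.
\end{theorem}

\begin{proof}
The ellipsoid $\{z:z^T\Xi z\le B\}$ has standard normal probability at least $1-\gamma$. By the Neyman--Pearson lemma, the ball $\{z:z^T\Xi^*z\le B\}$ has the least volume among such sets. Hence $\det\Xi\le\det\Xi^*$. Minkowski's determinant inequality gives
\[
\det(I+\Xi^{-1})^{1/k}\ge1+(\det\Xi)^{-1/k}\ge1+(\det\Xi^*)^{-1/k}=\det(I+\Xi^{*-1})^{1/k}.\qedhere
\]
\end{proof}

\subsection{Testing hypotheses: Likelihood-ratio test}

Consider $H_0:\mu^*=0$ against $H_1:\mu^*=\eta$, and let $\tilde\eta=\Sigma_n^{-1/2}\eta$. Since ${\cal M}_A(S)\sim N(A\mu^*,A\Sigma_nA^T+I)$, the likelihood-ratio test of level $\alpha$ has noncentrality and power
\[
\Delta(\Xi,\eta)=\tilde\eta^T\,\Xi(I+\Xi)^{-1}\tilde\eta,\qquad
\pi(\Xi,\eta)=\Phi\big(\sqrt{\Delta(\Xi,\eta)}-\Phi^{-1}(1-\alpha)\big).
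\]
Section 3.3 of \cite{SR} reports that, for a given $\eta$, whitening can raise or lower the power. Suppose now that one response will be used for tests against many alternatives. We describe them by a distribution for $\eta$ with $0<E\|\eta\|^2<\infty$.

\begin{theorem}\label{th:test}
Let $\alpha\ge\Phi(-2)\approx0.023$.
\pt1 If $\gamma\le e^{-2}$, then maximizing $E\pi(\Xi,\eta)$ or $E\Delta(\Xi,\eta)$ over $\cal A$ is the maximization of a concave function over a convex set.
\pt2 If $\gamma\le e^{-2}$ and $\tilde\eta$ is spherically symmetric, then $\Xi^*$ maximizes both quantities.
\pt3 If $k=2$, $\gamma>e^{-2}$ and $\tilde\eta$ is spherically symmetric, then for all sufficiently small $B$ the matrix $\Xi^*$ does not maximize $E\Delta(\Xi,\eta)$.
\end{theorem}

\begin{proof}
The map $\Xi\mapsto I-(I+\Xi)^{-1}$ is matrix concave and increasing, so $\Delta$ is concave and increasing in $\Xi$. Let $z=\Phi^{-1}(1-\alpha)\le2$. The derivative of $u\mapsto\Phi(\sqrt u-z)$ is $\Phi'(t-z)/(2t)$ with $t=\sqrt u$. Its logarithmic derivative in $t$ is $z-t-1/t\le0$. Hence $\pi$ is also concave and increasing in $\Xi$, and Part (1) follows from Theorem \ref{th:main}.

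For Part (2), average $O\Xi O^T$ over all orthogonal $O$. The result is $(\tr\Xi/k)I$, which lies in $\cal A$ by convexity and so is at most $\Xi^*$. By concavity and symmetry, averaging decreases neither criterion.

For Part (3), Theorem \ref{th:main}(3) provides $\Xi_0$ with $q_\gamma(\Xi_0)=1$ and $\tr\Xi_0>2/q_\gamma(I)$. The criterion is proportional to $\tr\Xi(I+\Xi)^{-1}$. This equals $B\tr\Xi_0+O(B^2)$ at $B\Xi_0\in\cal A$, and $2B/q_\gamma(I)+O(B^2)$ at $\Xi^*$.
\end{proof}

\section{A numerical example}

Table \ref{tab} compares the ranges in which \eqref{eq:fact}, and with it the sensitivity comparison, is guaranteed.

\begin{table}[h]
\centering
\caption{Guaranteed ranges for \eqref{eq:fact}, rounded.}\label{tab}
\medskip
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{Shoham and Rinott}&\multicolumn{2}{c}{Theorem \ref{th:main}}\\
$k$&$x$ above&$\gamma$ up to&$x$ above&$\gamma$ up to\\ \hline
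6&12&0.062&9.8&0.135\\
10&20&0.029&14.9&0.135\\
20&40&0.005&27.0&0.135\\
30&60&0.001&38.6&0.135
\end{tabular}
\end{table}

To illustrate composition, suppose that 100 scalar queries, fixed in advance, are calibrated one at a time, and that the overall target is $\gamma=10^{-4}$. A union bound uses the upper $10^{-6}$-quantile of $\chi_1^2$, which is $23.9$. Theorem \ref{th:main} allows the upper $10^{-4}$-quantile, which is $15.1$. The noise variance drops by $37\%$.

Beyond the threshold, take $\gamma=1/4$ and ask separately for two whitened coordinates. Each has $q_\gamma\approx1.32$, while the two together have $q_\gamma=2\log4\approx2.77$, which exceeds the sum.

\section{Appendix}

\textbf{Basic identities.} Let $h$ be the density of a gamma convolution $V=\sum_lc_l\Gamma_{\beta_l}$, and let $N=\sum_l\beta_l$. Then $V$ is distributed as $\Gamma_N\sum_lc_lY_l$, where $Y$ is an independent Dirichlet vector. Hence
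\[
P(V>y)=E\,\Psi\Big(\sum_lc_lY_l/y\Big),\qquad\Psi(t)=P(t\Gamma_N>1).
\]
The function $\Psi$ is infinitely differentiable on $\R$. So tails and densities are smooth in the coefficients and in $y>0$, and they extend smoothly across the faces $c_l=0$. The representation also shows that $h>0$ on $(0,\infty)$ and that
\begin{equation}\label{eq:modebound}
h'(y)<0\quad\text{for }y>N\max_lc_l .
\end{equation}
For $c>0$ we have $T_ch(y)=c^{-1}\int_0^ye^{-(y-u)/c}h(u)\,du$. Therefore
\begin{equation}\label{eq:inv}
(1+c\partial)T_ch=h,\qquad\lim_{c\to\infty}c\,T_ch(y)=P(V\le y)>0 .
\end{equation}
Size-biasing a gamma variable raises its shape by one. So for a smooth test function $\psi$, the derivative of $E\psi(V)$ in $c_l$ is $\beta_l\int\psi'\,T_{c_l}h$. That is,
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial c_l}P(V>y)=\beta_lT_{c_l}h(y),\qquad\frac{\partial h}{\partial c_l}=-\beta_l(T_{c_l}h)' .
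\end{equation}
The tail is homogeneous of degree zero in the coefficients and $y$ together. Euler's identity and its derivative in $y$ give
\begin{equation}\label{eq:euler}
yh=\sum_l\beta_lc_lT_{c_l}h,\qquad yh'+h=\sum_l\beta_l(h-T_{c_l}h).
\end{equation}
Finally, \eqref{eq:inv} gives $T_ah-T_bh=-(a-b)\partial T_aT_bh$. By induction, and by continuity for repeated points, the divided difference of $c\mapsto T_ch(y)$ at $a_0,\dots,a_r$ equals
\begin{equation}\label{eq:divdiff}
(-\partial)^rT_{a_0}\cdots T_{a_r}h(y).
\end{equation}

\bigskip\noindent\textbf{\textit{Proof} of Lemma \ref{le:zeros}.}
Part (1). Discard the zero coefficients and put $\theta_l=1/c_l$. Define
\[
N(\theta)=\sum_{\theta_l\le\theta}\beta_l,\qquad r=\lceil N\rceil-1,\qquad\vartheta_j=\min\{\theta:N(\theta)\ge j\}\quad(j=1,\dots,r).
\]
The function $\xi(\theta)=N(\theta)-\#\{j:\vartheta_j\le\theta\}$ takes values in $[0,1]$. Consider
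\[
{\cal L}(s)=\prod_{j=1}^r(1+s/\vartheta_j)\prod_l(1+s/\theta_l)^{-\beta_l}
=\exp\int_0^\infty\Big(\frac1{\theta+s}-\frac1\theta\Big)\xi(\theta)\,d\theta .
\]
This function is positive on $(0,\infty)$ and analytic off $(-\infty,0]$, and its argument lies in $[-\pi,0]$ on the upper half-plane. A function with these properties is a Stieltjes function \cite[Chapter 7]{SSV}. This means that it equals $a_0/s+a_1+\int_{(0,\infty)}(s+\theta)^{-1}\varrho(d\theta)$ with $a_0,a_1\ge0$ and a nonnegative measure $\varrho$.

Here ${\cal L}(0)=1$ and ${\cal L}(\infty)=0$, so $a_0=a_1=0$. Thus $\cal L$ is the Laplace transform of the probability density $h_0(y)=\int e^{-\theta y}\varrho(d\theta)$. Set $h_j=T_{1/\vartheta_j}h_{j-1}$. Comparing Laplace transforms gives $h_r=h$.

Let $w_j=\Pi(\partial)h_j$. The function $w_0(y)=\int\Pi(-\theta)e^{-\theta y}\varrho(d\theta)$ has no zeros. Also
\[
(e^{\vartheta_jy}w_j)'=\vartheta_je^{\vartheta_jy}w_{j-1}.
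\]
By Rolle's theorem, $w_j$ has at most one more zero in $(0,\infty)$ than $w_{j-1}$, and it has no more zeros than $w_{j-1}$ if $w_j(0+)=0$. The latter holds for $j>d$. Indeed, $h_j'=\vartheta_j(h_{j-1}-h_j)$ shows that $w_j$ is a linear combination of $h_j,\dots,h_{j-d}$, and $h_i(0+)=0$ for $i\ge1$. So $w_r$ has at most $d$ zeros.

Part (2). Suppose that $a_0,\dots,a_d$ are zeros, listed with multiplicity, and let $w=\Pi(\partial)T_{a_0}\cdots T_{a_d}h$. The divided difference at $a_0,\dots,a_i$ vanishes for each $i\le d$. By \eqref{eq:divdiff} and \eqref{eq:inv}, this says that
\[
\partial^i\prod_{j>i}(1+a_j\partial)\,w(x)=0 .
\]
Taking $i=d,d-1,\dots,0$ in turn shows that $w$ has a zero of order at least $d+1$ at $x$. This contradicts Part (1).

Part (3). By Part (1), $x$ is the only zero of $h'$, and it is simple. Since $h$ is positive and integrable, it cannot increase on $(x,\infty)$. So $h''(x)<0$ and $x$ is the unique maximum point of $h$. It follows that $T_ch(x)<h(x)$ for $c>0$. By \eqref{eq:inv} and its derivative, $T_ch-c^2(T_ch)''=h-ch'$. Evaluating at $x$ completes the proof. \qed

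\bigskip\noindent\textbf{\textit{Proof} of Lemma \ref{le:schur}.}
By symmetry take $(i,j)=(1,2)$. Write $a=\lambda_1$, $b=\lambda_2$ and $h=T_aT_bp$. Then $h$ is the density of a gamma convolution with coefficients $\lambda_l$ and shapes $\beta_1=\beta_2=\kappa+1$ and $\beta_l=\kappa$ for $l\ge3$. By \eqref{eq:divdiff}, $\varphi[a,b]=-h'(x)/p(x)$. So we must show that $h'(x)\ge0$ implies $\bar F(x)\ge\gamma_\kappa$.

\smallskip\noindent\emph{Step 1: an extremal counterexample.}
Suppose that the implication fails. Consider the pairs $(\lambda,x)$ with $\sum_l\lambda_l=1$, $h'(x)\ge0$ and $\bar F(x)\le\gamma_\kappa$. They form a compact set: $x$ is bounded above by \eqref{eq:modebound}, and it is bounded away from zero because $\bar F(x)\ge P(\Gamma_\kappa>kx)$. Choose a pair minimizing $\bar F(x)$, so that $\bar F(x)<\gamma_\kappa$. Then $h'(x)=0$, since otherwise $x$ could be increased.

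By Lemma \ref{le:zeros}(3), $h''(x)<0$. So the mode $\hat x(\lambda)$ of $h$ is smooth near the chosen weights. The function $L(\lambda)=\bar F(\hat x(\lambda))$ is scale invariant, and hence has a local minimum there relative to $\R^k_{\ge0}$. By \eqref{eq:deriv}, $\partial_l\hat x=\beta_l(T_{\lambda_l}h)''(x)/h''(x)$. With $\rho=-p(x)/h''(x)>0$ we obtain
\begin{equation}\label{eq:foc}
\partial_lL=\kappa\,T_{\lambda_l}p(x)+\rho\beta_l(T_{\lambda_l}h)''(x).
\end{equation}
This vanishes whenever $\lambda_l>0$. If $l\le2$ and $\lambda_l=0$, it equals $-p(x)<0$, contrary to minimality. Thus $a,b>0$. If $l\ge3$ and $\lambda_l=0$, it equals zero by the definition of $\rho$. So \eqref{eq:foc} vanishes for every $l$. Note also that \eqref{eq:inv} and $h'(x)=0$ give
\begin{equation}\label{eq:equal}
T_ap(x)=T_bp(x)=h(x).
\end{equation}

\smallskip\noindent\emph{Step 2: $a=b$.}
By \eqref{eq:euler}, Lemma \ref{le:zeros}(3), \eqref{eq:foc} and \eqref{eq:equal},
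\[
h(x)=-\sum_l\beta_l\lambda_l^2(T_{\lambda_l}h)''(x)\ge\kappa(a^2+b^2)h(x)/\rho,
\]
where we kept only the terms $l=1,2$. Hence $\rho\ge\kappa(a^2+b^2)$. The polynomial
\[
\Pi_t(u)=(1+au)(1+bu)+tu^2
\]
has discriminant $(a-b)^2-4t$, so it has no real root for $t=\rho(\kappa+1)/\kappa$. For this $t$ let
\[
K(c)=\Pi_t(\partial)T_ch(x)=T_cp(x)+t\,(T_ch)''(x).
\]
We have $K(0)=-p(x)/\kappa<0$. For large $c$ we have $K(c)>0$, by \eqref{eq:inv} and because $(T_ch)''(x)=O(c^{-2})$. By Lemma \ref{le:zeros}(2), $K$ has at most two zeros. Their number is odd, so there is exactly one. But \eqref{eq:foc} gives $K(a)=K(b)=0$. Therefore $a=b$.

\smallskip\noindent\emph{Step 3: the other weights vanish.}
Since $a=b$, the polynomial $\Pi=\Pi_\rho$ has no real root. Set
\[
w=\Pi(\partial)h=p+\rho h'',\qquad w_l=\Pi(\partial)T_{\lambda_l}h=T_{\lambda_l}p+\rho(T_{\lambda_l}h)''.
\]
Then $w(x)=0$, which can also be written as $(ab+\rho)h''(x)=-h(x)$. By \eqref{eq:foc} and \eqref{eq:equal}, $\beta_lw_l(x)=h(x)$ for $l=1,2$, and $w_l(x)=0$ for $l\ge3$. Applying $\Pi(\partial)$ to the second identity in \eqref{eq:euler} gives
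\[
yw'+(a+b)h'+2(ab+\rho)h''+w=\sum_l\beta_l(w-w_l).
\]
At $y=x$ this reads $xw'(x)-2h(x)=-2h(x)$. Thus $w(x)=w'(x)=0$.

Suppose that $\lambda_l>0$ for some $l\ge3$. From $w_l(x)=0$ and $w_l+\lambda_lw_l'=w$ we get $w_l'(x)=w_l''(x)=0$. This triple zero contradicts Lemma \ref{le:zeros}(1).

Consequently $Q$ is distributed as $a\Gamma_{2\kappa}$, and $x=a(2\kappa+1)$ is the mode of $a\Gamma_{2\kappa+2}$. Then $\bar F(x)=\gamma_\kappa$, a contradiction. \qed

\bigskip\noindent\textbf{\textit{Proof} of Lemma \ref{le:hess}.}
We begin with identities that hold for any $x>0$ and any positive weights, distinct or not. Write $\varphi_i=\varphi(\lambda_i)$ and $\tau=\varphi'(0)=-p'(x)/p(x)$, and define
\[
\omega_i=\frac{1-\tau\lambda_i-1/\varphi_i}{\lambda_i^2},\qquad
C(c)=x-c+\kappa c\sum_i\frac{\lambda_i}{\lambda_i-c}.
\]
Then $v_i\omega_i=\kappa\varphi_i(1-\tau\lambda_i)-\kappa$, and \eqref{eq:euler} applied to $p$ gives
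\begin{equation}\label{eq:sums}
\sum_i\kappa\lambda_i\varphi_i=x,\qquad\sum_i\kappa\varphi_i=k\kappa-1+\tau x,\qquad\sum_iv_i\omega_i=-1 .
\end{equation}
Applied to $T_cp$, it gives $xT_cp=\sum_i\kappa\lambda_iT_{\lambda_i}T_cp+cT_c^2p$ at $x$. By \eqref{eq:inv}, $T_aT_cp=(aT_ap-cT_cp)/(a-c)$, and letting $a\to c$ yields $T_c^2p(x)=p(x)\,(c\varphi(c))'$. Substituting, we find that for $c$ different from all the weights,
\begin{equation}\label{eq:RC}
R(c)=\varphi(c)C(c)-c^2\varphi'(c).
\end{equation}
Now let $\zeta>0$ be a zero of $R$, and put $z_i=1/(\lambda_i-\zeta)$. Using $\lambda_iz_i=1+\zeta z_i$ twice, together with \eqref{eq:sums}, we get
\begin{equation}\label{eq:z}
\sum_i\kappa\lambda_i\varphi_iz_i=-\frac x\zeta,\qquad
\sum_i\kappa\varphi_iz_i=-\frac{x}{\zeta^2}-\frac{k\kappa-1+\tau x}{\zeta}.
\end{equation}
Hence, by \eqref{eq:RC},
\begin{equation}\label{eq:eig}
-\sum_iv_i\omega_iz_i=\frac{x}{\zeta^2}+\frac{k\kappa-1}{\zeta}+\kappa\sum_iz_i=\frac{C(\zeta)}{\zeta^2}=\frac{\varphi'(\zeta)}{\varphi(\zeta)} .
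\end{equation}

Assume now that the weights are distinct and $x=x_\gamma(\lambda)$. For $i\ne j$, differentiate \eqref{eq:grad} in $\lambda_j$, noting that $x$ moves at rate $\kappa\varphi_j$. By \eqref{eq:deriv} and \eqref{eq:divdiff},
\[
\partial_i\partial_jx_\gamma=\kappa^2\big(\varphi[\lambda_i,\lambda_j]-\varphi_i\varphi[0,\lambda_j]-\varphi_j\varphi[0,\lambda_i]+\tau\varphi_i\varphi_j\big).
\]
By the definition of $\omega_i$,
\[
\frac{\varphi[\lambda_i,\lambda_j]}{\varphi_i\varphi_j}=\tau+\frac{\lambda_i^2\omega_i-\lambda_j^2\omega_j}{\lambda_i-\lambda_j},\qquad
\frac{\varphi[0,\lambda_i]}{\varphi_i}=\tau+\lambda_i\omega_i .
\]
It follows that
\[
H_{ij}=v_iv_j\,\frac{\omega_i-\omega_j}{\lambda_i-\lambda_j}\qquad(i\ne j).
\]
The rows of $H$ sum to zero, because the gradient of $x_\gamma$ is homogeneous of degree zero. So the vector of ones has eigenvalue $0$. For $z$ as above, $z_j-z_i=(\lambda_i-\lambda_j)z_iz_j$ and $\sum_jv_jz_j=0$. Thus by \eqref{eq:eig},
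\[
(Hz)_i=\sum_{j\ne i}H_{ij}(z_j-z_i)=v_iz_i\sum_jv_jz_j(\omega_i-\omega_j)=\frac{\varphi'(\zeta)}{\varphi(\zeta)}\,v_iz_i .
\]
These $k$ eigenvectors are linearly independent, since a nonzero function $t\mapsto a_0+\sum_{r<k}a_r/(t-\zeta_r)$ has at most $k-1$ zeros. \qed

\bigskip\noindent\textbf{\textit{Proof} of Lemma \ref{le:top}.}
Within this proof we allow ties and zeros, ordering the weights as $\lambda_1\ge\dots\ge\lambda_k\ge0$. We consider only pairs $(\lambda,x)$ with $\bar F(x)<\gamma_\kappa$.

\smallskip\noindent\emph{Step 1: the shape of $\varphi$.}
If $\varphi'(c)=0$, then $(T_c^2p)'(x)=0$ by \eqref{eq:divdiff}. Lemma \ref{le:zeros}(3) then gives $\varphi''(c)=2(T_c^3p)''(x)/p(x)<0$. So every critical point of $\varphi$ is a strict local maximum, and there is at most one.

By Lemma \ref{le:schur}, $\varphi'$ is positive somewhere in $[\lambda_2,\lambda_1]$. Also $\varphi>0$ and $\varphi(\infty)=0$. Hence there is exactly one critical point $c^*$, and $c^*>\lambda_2$. We have $\varphi'>0$ on $[0,c^*)$ and $\varphi'<0$ on $(c^*,\infty)$. By the implicit function theorem $c^*$ is continuous in $(\lambda,x)$, and so is
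\[
W=v_1-(\lambda_1-c^*)\sum_{i\ge2}\frac{v_i}{c^*-\lambda_i}.
\]
It suffices to prove that $W>0$. Indeed, for distinct positive weights all the $\zeta_r$ are less than $\lambda_1$, which settles the case $c^*\ge\lambda_1$. If $c^*<\lambda_1$, then $W=(\lambda_1-c^*)R(c^*)$. Since $R$ increases on $(\lambda_2,\lambda_1)$, the inequality $W>0$ places the largest zero of $R$ to the left of $c^*$.

\smallskip\noindent\emph{Step 2: an extremal counterexample.}
Suppose that $W\le0$ at some pair with $\bar F(x)=\gamma<\gamma_\kappa$. Scaling $\lambda$ and $x$ together changes neither $\bar F(x)$ nor the sign of $W$. Consider the pairs with $\sum_l\lambda_l=1$, $\bar F(x)\le\gamma$ and $W\le0$. At such pairs $c^*<\lambda_1$, so $\varphi'(\lambda_1)<0$, that is, $(T_{\lambda_1}^2p)'(x)>0$. Thus $x$ is bounded above by \eqref{eq:modebound}, and it is bounded away from zero as before. So the set is compact.

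Choose a pair in this set minimizing $\bar F(x)$. Then $W=0$, since otherwise $x$ could be increased. This forces $\lambda_2>0$. Delete the zero weights, let $k$ now denote the number of remaining ones, and rescale so that $c^*=1$. By \eqref{eq:RC} and Lemma \ref{le:schur},
\begin{equation}\label{eq:config}
\varphi'(1)=R(1)=C(1)=0,\qquad\lambda_1>1>\lambda_l>0,\qquad\varphi_1>\varphi_l>1\qquad(l\ge2).
\end{equation}

For nearby weights let $\hat x(\lambda)$ be the mode of $T_1^2p$, which is smooth by Lemma \ref{le:zeros}(3). Evaluate all quantities at $x=\hat x(\lambda)$, so that $\varphi'(1)=0$ throughout. Define
\[
L(\lambda)=\bar F(\hat x(\lambda)),\qquad\hat C(\lambda)=\hat x(\lambda)-1+\kappa\sum_l\frac{\lambda_l}{\lambda_l-1}.
\]
By \eqref{eq:RC}, $\hat C=0$ implies $R(1)=0$ and hence $W=0$. So the chosen weights are a local minimum of $L$ subject to $\hat C=0$.

\smallskip\noindent\emph{Step 3: first-order conditions.}
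By \eqref{eq:deriv}, \eqref{eq:divdiff} and $\varphi'(1)=0$,
\[
\partial_l\hat x=\kappa\,\frac{\varphi[1,1,\lambda_l]}{\varphi[1,1,0]}=\frac{\kappa\,(\varphi(1)-\varphi_l)}{(\varphi(1)-1)(\lambda_l-1)^2}.
\]
Therefore
\[
\partial_l\hat C=-\frac{\kappa\,(\varphi_l-1)}{(\varphi(1)-1)(\lambda_l-1)^2}\ne0,\qquad
\partial_lL=p(x)\,(\kappa\varphi_l-\partial_l\hat x).
\]
So there is a Lagrange multiplier $\ell$. At all nearby weights,
\begin{equation}\label{eq:lag}
\partial_l(L+\ell\hat C)=\frac{\kappa\,p(x)\,J(\lambda_l)}{(\lambda_l-1)^2},\qquad
J(c)=c(c-2)\varphi(c)+\nu\,(\varphi(c)-1),
\end{equation}
where $\nu=1+(1-\ell/p(x))/(\varphi(1)-1)$ does not depend on $l$.

At the minimum, $J(\lambda_l)=0$ for all $l$. Taking $l=2$ and using \eqref{eq:config} shows that $\nu>0$. The conditions can be written as
\begin{equation}\label{eq:quad}
\nu/\varphi_l=\nu-1+(\lambda_l-1)^2,\qquad\text{or equivalently}\qquad\omega_l=\frac{2/\nu-\tau}{\lambda_l}-\frac1\nu .
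\end{equation}
Substitute the second form into \eqref{eq:eig} with $\zeta=1$. By $R(1)=0$ and \eqref{eq:z}, this gives $(2/\nu-\tau)x=0$. Together with \eqref{eq:sums}, we obtain
\begin{equation}\label{eq:tau}
\tau=2/\nu,\qquad\sum_lv_l=\nu .
\end{equation}

\smallskip\noindent\emph{Step 4: $k\ge3$ and $\nu>1$.}
Since $\varphi_1>\varphi_l$, \eqref{eq:quad} gives $\lambda_1-1<1-\lambda_l<1$ for $l\ge2$. Then $R(1)=0$ yields
\[
v_1=\sum_{l\ge2}\frac{\lambda_1-1}{1-\lambda_l}\,v_l<\sum_{l\ge2}v_l .
\]
By \eqref{eq:config}, $v_1>v_l$ for each $l\ge2$. Hence $k\ge3$. By \eqref{eq:tau} we also have $v_1<\nu/2$.

If $\nu\le1$, then \eqref{eq:quad} gives $\varphi_1\ge\nu/(\lambda_1-1)^2$. As $1<\lambda_1<2$ and $\kappa\ge1/8$, this would imply
\[
v_1\ge\kappa\nu\,\frac{\lambda_1^2}{(\lambda_1-1)^2}>4\kappa\nu\ge\nu/2 .
\]
So $\nu>1$.

\smallskip\noindent\emph{Step 5: the second-order condition fails.}
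Since $\nu>1$, the polynomial $\Pi(u)=\nu u^2+2u+1$ has no real root. By \eqref{eq:inv},
\[
c^2\,\Pi(\partial)T_cp=\nu\,(cp'-p+T_cp)+2c\,(p-T_cp)+c^2T_cp .
\]
At $x$ we have $\nu p'=-2p$ by \eqref{eq:tau}, so the right-hand side equals $p(x)J(c)$. By Lemma \ref{le:zeros}(2), $J$ has at most two zeros in $(0,\infty)$. Every weight is a zero. So $\lambda_2,\dots,\lambda_k$ have a common value $b$, and $b$ and $\lambda_1$ are the only positive zeros, both simple. By \eqref{eq:inv}, $J(c)\to\infty$ as $c\to\infty$. Thus $J$ is negative on $(b,\lambda_1)$, and $J'(b)<0$.

Since $k\ge3$, we may move the weights along the line $\lambda_2=b+t$, $\lambda_3=b-t$. This direction is tangent to the constraint, because $\partial_2\hat C=\partial_3\hat C$ at $t=0$. The function $J$ depends smoothly on $c$ and on the weights, so \eqref{eq:lag} gives
\[
\frac{d}{dt}(L+\ell\hat C)=\frac{2\kappa\,p(x)\,J'(b)}{(b-1)^2}\,t+o(t).
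\]
The Lagrangian therefore has a negative second derivative in a tangent direction. This is impossible at a constrained local minimum where $\nabla\hat C\ne0$. The contradiction proves that $W>0$. \qed

\end{document}
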